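# MM for Minimax Estimation with Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded loss functions protect a classifier against mislabeled data, and the majorization-minimization (MM) algorithm is a convenient way to minimize them. Since these losses are nonconvex, convergence theory for the algorithm says little about the quality of its output. This article shows that the iterates are statistically optimal. Started at zero, with no tuning parameter and no stopping rule, quadratic majorization of a sigmoidal loss reaches the minimax rate in polynomially many iterations and keeps that rate afterwards. The result holds for linear classifiers without intercept under every centered log-concave design, and it loses no logarithmic factor. The algorithm adapts to an unknown noise profile, giving rate $p/n$ under label flips and $(p/n)^{1/3}$ in the heteroskedastic binary choice model. With the SCAD or MCP penalty, a forward path replaces $p$ by $s\log(ep/s)$, where $s$ is the number of effective predictors. Under a minimum signal condition, one backward step then gives exact variable selection and the oracle rate.

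## 1 Introduction

Class labels in training data are often wrong, and a classifier fitted with a convex loss can be badly misled by them (Long and Servedio 2010). Wang (2019) combined bounded nonconvex losses with the SCAD and MCP penalties (Fan and Li 2001; Zhang 2010) and minimized the resulting objectives by quadratic majorization (QM). In Example 2 of that paper, the SCAD-penalized Qloss came within 0.007 of the Bayes error with up to 20% of the labels switched. The accompanying theory shows that limit points are stationary. This does not explain the accuracy, since a stationary point may be a poor classifier. We ask how well the iterates actually classify.

Standard theory for nonconvex M-estimators assumes a population minimizer with positive curvature (Loh and Wainwright 2015; Mei et al. 2018). Here the population loss approaches its infimum only as the coefficients diverge. Indeed, the Qloss is the smoothed maximum score criterion of Horowitz (1992), with bandwidth inversely proportional to the norm of the coefficients. Feng et al. (2022) analyzed a penalized version with a tuned bandwidth under restricted convexity. Optimal or nearly optimal rates are known for estimators that minimize the number of misclassifications (Manski 1975; Kim and Pollard 1990; Massart and Nédélec 2006; Zhivotovskiy 2017; Mukherjee et al. 2021), but that minimization is NP-hard in general.

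Polynomial-time methods have come mainly from learning theory. Diakonikolas et al. (2020a, b) proved that stationary points of a population sigmoid loss on the sphere are accurate up to sign if the bandwidth is tuned. Diakonikolas et al. (2023) obtained nearly optimal bounds for Gaussian predictors and uniform flips. For log-concave predictors, the closest results are those of Zhang et al. (2020), who allow sparsity, and Zhang and Li (2021). They use stagewise algorithms with bandwidths matched to the noise. Let $\psi(\rho)$ be the strength of the label signal at distance $\rho$ from the boundary. To reach error $\rho$, the algorithm of Zhang and Li draws about $p/\{\rho\psi(\rho)^3\}$ observations, times logarithmic factors. These works assume only a lower bound on the signal. We also assume a matching upper bound, which is automatic for bounded noise at a fixed level.

This article makes three contributions. First, the unmodified QM algorithm reaches error $\rho$ with a constant multiple of $p/\{\rho\psi(\rho)^2\}$ observations, without knowing $\psi$, and all later iterates are equally accurate. This sample size is necessary. Second, with SCAD or MCP the dimension $p$ is replaced by $s\log(ep/s)$, which is again optimal. Third, a single increase of the penalty parameter yields the oracle rate, with no irrepresentable condition. To our knowledge, no polynomial-time method was known to attain these rates up to constants under general log-concave designs, even with $\psi$ given.

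The proof shows that the iterates travel along a tube of constant radius around the ray of Bayes classifiers. The bandwidth therefore shrinks at the same speed as the error bound, until it reaches the statistical limit. From then on, the descent property of MM prevents overfitting. Comparing progress along the true direction with growth of the norm goes back to Novikoff (1962). Our measure of progress is a smooth version of the proximity function of Zhang et al. (2020) and Zhang and Li (2021).

Section 2 states the model, and Section 3 describes the algorithms. Section 4 gives the convergence analysis, which Section 5 applies to several noise models. Section 6 is a discussion. Proofs are in the supplement.

## 2 Penalized estimation

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,y)\in\mathbb R^p\times\{-1,1\}$, with $p\ge2$. An adversary who sees the sample may then change at most $\varepsilon n$ labels; $\varepsilon=0$ is allowed. There is no intercept. With the observed labels, define the loss and the penalty

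$$
L(\phi)=\frac1n\sum_{i=1}^n\Gamma(y_ix_i^\top\phi),\qquad \Lambda(\phi)=\sum_{j=1}^pp_\lambda(|\phi_j|).
$$

Here $p_\lambda(0)=0$, and $p_\lambda$ is one of the following:

(i) SCAD, with $p_\lambda'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ and $a>2$;

(ii) MCP, with $p'_\lambda(t)=(\lambda-t/a)_+$ and $a>1$.

Fix $\kappa\ge1$. The following assumptions are in force throughout.

**Assumption 1.** $\Gamma(u)=\int_u^\infty K$, where $K\ge0$ is even and twice continuously differentiable, $\int K=2$, $K(0)>0$, and $K,K',K''$ decay exponentially.

Examples are the Qloss $2\{1-\Phi(u/\sigma)\}$ and the sigmoid loss $2/(1+e^u)$.

**Assumption 2.** For each subspace $U$ of dimension at most 5, the projection $x_U$ has a density $f_U$ with
$$\kappa^{-1}1\{\|v\|\le1/\kappa\}\le f_U(v)\le\kappa e^{-\|v\|/\kappa}.$$

Every isotropic log-concave distribution satisfies this with an absolute constant $\kappa$ (Lovász and Vempala 2007; Klivans et al. 2009). It follows that centered log-concave distributions with covariance eigenvalues bounded above and below are also covered.

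**Assumption 3.** For a unit vector $w$,
$$
E(y\mid x)=\eta(x)\,\mathrm{sign}(w^\top x),\qquad \psi(|w^\top x|)\le\eta(x)\le\kappa\psi(|w^\top x|).
$$
The *noise profile* $\psi:(0,\infty)\to(0,1]$ is nondecreasing, and $\psi(t)/t^\kappa$ is nonincreasing.

Within these bounds, $\eta$ may depend on all predictors in any way. Write $S=\mathrm{supp}(w)$, $s=|S|$ and $w_{\min}=\min_{j\in S}|w_j|$. Let $\theta(\phi)$ be the angle between $\phi$ and $w$, with $\theta(0)=\pi/2$. By Lemma 1, the error of the classifier $\mathrm{sign}(\phi^\top x)$ exceeds the Bayes error by an amount of order $\theta\psi(\theta)$.

Fix a confidence parameter $z\ge1$. Call $\rho>0$ *admissible for* $D$ if

$$
n\rho\,\psi(\rho)^2\ge D+z,\qquad \rho\,\psi(\rho)\ge\varepsilon\log\{2/\psi(\rho)\}.\tag{1}
$$

In that case $C\rho$ is admissible for $CD$ whenever $C\ge1$. For sparse problems we use $D(m)=m\log(2+p/m)$.

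Positive constants $C,c$ depend only on $\Gamma,\kappa,a$ unless otherwise stated, and $\asymp$ means equality up to such constants. In particular, the constants do not depend on $\psi$.

## 3 MM algorithms

### 3.1 Quadratic majorization

Let $X$ be the design matrix and $\omega_0=\sup|\Gamma''|$. Choose a scalar $\omega$ and a symmetric matrix $W$, possibly depending on the data, such that

$$
\omega\ge\omega_0,\qquad \omega W\succeq\omega_0X^\top X/n,\qquad \kappa^{-1}I\preceq W\preceq\kappa I.\tag{2}
$$

For a weight $\mu_k\ge0$, the function

$$
Q_k(\phi)=L(\phi^k)+(\phi-\phi^k)^\top\nabla L(\phi^k)+\frac\omega2(\phi-\phi^k)^\top W(\phi-\phi^k)+\mu_k\Lambda(\phi)
$$

majorizes $L+\mu_k\Lambda$ at $\phi^k$. Wang (2019) considered $W=I$ and, for designs of full rank, $W=X^\top X/n$. The first choice satisfies (2) for any $p$ once $\omega$ is large enough.

**Algorithm 1 (QM algorithm)**

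1. Set $\phi^0=0$.
2. For $k=0,1,\dots$, let $\phi^{k+1}$ be any stationary point of $Q_k$ with $Q_k(\phi^{k+1})\le Q_k(\phi^k)$.

Stationarity means that

$$
\omega W(\phi^{k+1}-\phi^k)=-\nabla L(\phi^k)-\mu_k\chi^{k+1},\tag{3}
$$

where $\chi_j=\mathrm{sign}(\phi_j)p_\lambda'(|\phi_j|)$ if $\phi_j\neq0$, and $|\chi_j|\le\lambda$ otherwise. For $\mu_k=0$ and $W=X^\top X/n$, each iteration is a least squares fit. For $W=I$, $\omega\ge1$ and $\mu_k\le1$, it is a gradient step followed by thresholding.

### 3.2 Penalty paths

Define

$$
T(r)=\int_0^r\frac{t^2}{\psi(1/t)}\,dt,\qquad r_0=1,\qquad T(r_k)=T(r_0)+k/\omega.\tag{4}
$$

It will turn out that $1+\|\phi^k\|\asymp r_k$ until the statistical limit is reached. For $\psi\equiv h$ we have $r_k=(1+3hk/\omega)^{1/3}$. With $c_0$ a sufficiently small constant, we consider two penalized schemes.

(i) *Fixed penalty:* $\mu_k=1$ and $0<\lambda\le c_0w_{\min}\psi(w_{\min})$.

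(ii) *Forward path:* $\mu_k=\psi(1/r_k)/r_k$ and $0<\lambda\le c_0/\sqrt s$.

## 4 Convergence analysis

We begin without a penalty. In this case the algorithm uses none of $\psi$, $\varepsilon$ and $r_k$.

**Theorem 1.** *Let $\mu_k=0$ and let $\rho$ be admissible for $p$. With probability at least $1-Ce^{-z}$, for every $(\omega,W)$ satisfying (2),*
$$
\theta(\phi^k)\le C\max\{1/r_k,\rho\}\qquad\text{for all }k\ge0 .
$$
*In particular, $\theta(\phi^k)\le C\rho$ for all $k\ge\omega/\{\rho^3\psi(\rho)\}$, and hence for all $k\ge\omega n^3$.*

The iterates need not converge, and the theorem makes no claim that they approach a global minimum. The least squares form of QM is equivariant under linear transformations, which removes any condition on the covariance.

**Corollary 1.** *In place of Assumption 2, let $x$ be centered and log-concave with any nonsingular covariance. Normalize $w$ in Assumption 3 by $\mathrm{Var}(w^\top x)=1$. Take $n\ge p$, $\mu_k=0$, $W=X^\top X/n$ and $\omega=\omega_0$, and let $\rho$ be admissible for $p$. With probability at least $1-Ce^{-z}-Ce^{-c\sqrt n}$, every iterate with $k\ge\omega_0n^3$ has excess classification error at most $C\rho\psi(\rho)$.*

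The next two results allow $p$ to be much larger than $n$.

**Theorem 2.** *Use the fixed penalty or the forward path, with (2), and let $\rho$ be admissible for $D(\lambda^{-2})$. With probability at least $1-Ce^{-z}$,*
$$
\theta(\phi^k)\le C/r_k\qquad\text{for all }k\text{ with }r_k\le c/\rho .
$$
*Stopping at the last such $k$, or at $0$ if there is none, gives error at most $C\rho$ within $\omega n^3$ iterations.*

For the forward path with $\lambda=c_0/\sqrt s$, we have $D(\lambda^{-2})\le Cs\log(ep/s)$, and no condition on $w_{\min}$ is needed.

Correlated noise variables may enter the model along the way. Wang (2019) proposed a backward path, along which the penalty parameter increases. One step of such a path removes these variables permanently.

**Theorem 3.** *In Theorem 2, let $W=I$, $\omega\ge1$ and $s\ge2$. For a sufficiently large constant $C_*$, choose $\lambda'\ge C_*$ and $k_1$ with*
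$$
C_*\lambda'/w_{\min}\le r_{k_1}\le c/\rho .
$$
*From iteration $k_1$ on, use $\mu_k=1$ and penalty parameter $\lambda'$. Let $\rho_s\le\rho$ be admissible for $s$, and put $k_2=k_1+\lceil\omega\rceil$. Then, with probability at least $1-Ce^{-z}$:*

(a) $\mathrm{supp}(\phi^k)=S$ *for all* $k\ge k_2$;

(b) $\theta(\phi^k)\le C\rho_s$ *for all* $k\ge k_2+\omega/\{\rho_s^3\psi(\rho_s)\}$.

A suitable $k_1$ exists when $w_{\min}$ exceeds a constant multiple of $\lambda'\rho$. The bound in (b) is the one that Theorem 1 gives when $S$ is known.

When $\varepsilon=0$, the rates in Theorems 1 and 3 and the rate of the forward path are optimal.

**Theorem 4.** *Let $x\sim N(0,I_p)$, $\varepsilon=0$ and $2\le s\le p$. Suppose that $\psi(t)/t^\nu$ is nonincreasing and $\psi\le2^{-\nu-1}$ for some $\nu\ge0$. If $\rho\le1$ and $n\rho\psi(\rho)^2\le D(s)$, then every estimator $\hat\phi$ satisfies*
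$$
\sup\Pr\{\theta(\hat\phi)\ge c\rho\}\ge c .
$$
*The supremum is over label distributions that satisfy Assumption 3 with $\kappa=4^\nu$ and a vector $w$ having at most $s$ nonzero entries. The constant $c$ depends only on $\nu$.*

## 5 Applications to noise models

Table 1 solves (1) for $\varepsilon=0$ and fixed $z$. Here $D=p$ for Theorem 1, $D=s\log(ep/s)$ for the forward path, and $D=s$ for Theorem 3.

**Table 1.** Rates attained by the MM iterates

| Noise model | Profile $\psi(t)$ | Angle | Excess error |
|---|---|---|---|
| Flips with probability $(1-h)/2$ | $h$ | $D/(nh^2)$ | $D/(nh)$ |
| Bounded noise at a fixed level | constant | $D/n$ | $D/n$ |
| Binary choice | $c\min(1,t)$ | $(D/n)^{1/3}$ | $(D/n)^{2/3}$ |
| Polynomial margin | $c\min(1,t^\nu)$ | $(D/n)^{1/(2\nu+1)}$ | $(D/n)^{(\nu+1)/(2\nu+1)}$ |

The first row covers the design in Example 2 of Wang (2019), with independent flips. That design is uniform on the product of a disk and a cube, and so it is log-concave.

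In the second row, the flip probability is any function of $x$ bounded by $(1-h)/2$. Assumption 3 holds with $\kappa\ge1/h$, so the constants depend on $h$.

In the third row, $y=\mathrm{sign}(w^\top x+e)$. Given $x$, the error $e$ has median zero and a density that is uniformly bounded above, and bounded below on a fixed neighborhood of zero. Its distribution may otherwise depend on $x$ arbitrarily. Thus iterated least squares attains the cube root rate of the maximum score estimator in polynomial time.

## 6 Discussion

For a symmetric bounded loss, QM needs neither a pilot estimate nor a chosen bandwidth. The norm of the iterate acts as an inverse bandwidth and grows at a speed set by the noise. Without a penalty and with $\omega=\omega_0$, the Qloss parameter $\sigma$ only rescales the iterates and leaves the classifiers unchanged. The flat tails of SCAD and MCP allow the same growth in sparse problems.

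The results have limits. They exclude an intercept, contaminated predictors, and asymmetric losses such as the Closs or the Gloss with $\sigma>1$. When $\psi$ is small, the upper bound in Assumption 3 is a real restriction. Theorem 1 is fully adaptive, but the tuning in Theorems 2 and 3 depends on the profile and the sparsity. We do not claim that the iteration counts or the dependence on $\varepsilon$ are optimal.

## References

Adamczak, R., Litvak, A., Pajor, A., and Tomczak-Jaegermann, N. (2010). Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.* 23.

Diakonikolas, I., Diakonikolas, J., Kane, D., Wang, P., and Zarifis, N. (2023). Near-optimal bounds for learning Gaussian halfspaces with random classification noise. *NeurIPS*.

Diakonikolas, I., Kontonis, V., Tzamos, C., and Zarifis, N. (2020a). Learning halfspaces with Massart noise under structured distributions. *COLT*.

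Diakonikolas, I., Kontonis, V., Tzamos, C., and Zarifis, N. (2020b). Non-convex SGD learns halfspaces with adversarial label noise. *NeurIPS*.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* 96.

Feng, H., Ning, Y., and Zhao, J. (2022). Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses. *Ann. Statist.* 50.

Horowitz, J. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica* 60.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18.

Klivans, A., Long, P., and Tang, A. (2009). Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions. *APPROX-RANDOM*.

Loh, P.-L. and Wainwright, M. (2015). Regularized M-estimators with nonconvexity. *J. Mach. Learn. Res.* 16.

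Long, P. and Servedio, R. (2010). Random classification noise defeats all convex potential boosters. *Mach. Learn.* 78.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.

Manski, C. (1975). Maximum score estimation of the stochastic utility model of choice. *J. Econometrics* 3.

Massart, P. and Nédélec, É. (2006). Risk bounds for statistical learning. *Ann. Statist.* 34.

Mei, S., Bai, Y., and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46.

Mukherjee, D., Banerjee, M., and Ritov, Y. (2021). Optimal linear discriminators for the discrete choice model in growing dimensions. *Ann. Statist.* 49.

Novikoff, A. (1962). On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

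Wang, Z. (2019). MM for penalized estimation. arXiv:1912.11119.

Zhang, C. and Li, Y. (2021). Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. *COLT*.

Zhang, C., Shen, J., and Awasthi, P. (2020). Efficient active learning of sparse halfspaces with arbitrary bounded noise. *NeurIPS*.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* 38.

Zhivotovskiy, N. (2017). Optimal learning via local entropies and sample compression. *COLT*.

---

# Supplementary Information

## A Technical details

### A.1 Population estimates

Write $t=w^\top x$ and $u=\phi^\top x$. Let $P$ denote expectation, and let $P_n$ denote the sample average before the adversary acts. Define

$$
A(\phi)=P[yK(u)t],\qquad N(\phi)=P[yK(u)u],\qquad \mathcal E(\phi)=P[y\{\mathrm{sign}(t)-1+\Gamma(u)\}].
$$

Let $A_n,N_n,\mathcal E_n$ be the corresponding sample averages with the observed labels. Since $\Gamma(yu)=1-y\{1-\Gamma(u)\}$,
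$$A_n=-w^\top\nabla L,\qquad N_n=-\phi^\top\nabla L,$$
and $\mathcal E_n-L$ does not depend on $\phi$. We repeatedly use $\psi(r)\le\psi(Cr)\le C^\kappa\psi(r)$ for $C\ge1$.

Let $Z$ be independent of $(x,y)$ with density $K/2$, and put $\tilde x=(x,Z)$. This vector satisfies Assumption 2 with a different constant, since each required projection is a marginal of some $(x_U,Z)$. For a unit vector $\vartheta\in\mathbb R^{p+1}$, set
$$f_\vartheta=y\{\mathrm{sign}(t)-\mathrm{sign}(\vartheta^\top\tilde x)\}.$$
We have $E_Z\,\mathrm{sign}(u+Z)=1-\Gamma(u)$. Thus, for $\vartheta$ in the direction $(\phi,1)$, the integrand of $\mathcal E(\phi)$ is $E_Zf_\vartheta$.

Let $d(\phi)$ be the angle between $(\phi,1)$ and $(w,0)$. Elementary geometry gives

$$
\theta(\phi)\le2d(\phi),\qquad d(rw+v)\le\pi(1+\|v\|)/r,\qquad |\phi_j|\ge|w_j|/d(\phi)-1.\tag{5}
$$

For the last inequality, note that each coordinate of the normalized vector $(\phi,1)$ is within $d(\phi)$ of the same coordinate of $(w,0)$.

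**Lemma 1.** (a) *With $\beta=\{1+\mathrm{dist}(\phi,\mathbb Rw)\}/(1+\|\phi\|)$,*
$$
A(\phi)\ge\frac{c\,\beta\psi(\beta)}{1+\|\phi\|},\qquad N(\phi)\le\frac{C\psi(\beta)}{1+\|\phi\|}.
$$
(b) *If $\vartheta$ makes angle $d$ with $(w,0)$, then $Pf_\vartheta\asymp d\psi(d)$. Also $P(f_\vartheta-f_{\vartheta'})^2\le C\|\vartheta-\vartheta'\|$.*

**Proof.** (a) Write $\phi=Re$ and $w=e\cos\theta+e'\sin\theta$, with $e,e'$ orthonormal. Put $z_1=e^\top x$ and $z_2=e'^\top x$. For a small constant $c'$, consider the region
$$c'/2\le(1+R)|z_1|\le c',\qquad z_1\cos\theta\ge0,\qquad c'/2\le z_2\le c'.$$
It has probability at least $c/(1+R)$, and on it $K(u)\ge c$ and $t\ge c'\beta/2$. Since $A=P[\eta K(u)|t|]$, the first bound follows.

Put $\zeta=(1+R)|z_1|+|z_2|$. Then $|t|\le\beta\zeta$, so $\eta\le\kappa\psi(\beta)(1+\zeta)^\kappa$. The product of $|u|K(u)$ and the density of $(z_1,z_2)$ is at most $Ce^{-c\zeta}$. Integration gives the second bound.

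(b) In the plane of the two normal vectors, the classifiers disagree on a double wedge of angle $d$, and $Pf_\vartheta=2P[\eta1_{\rm wedge}]$. A part of the wedge with probability at least $cd$ has $|t|\ge cd$. Throughout the wedge, $|t|$ is at most $d$ times the radial coordinate. Integration in polar coordinates gives both bounds on $Pf_\vartheta$. The same integration bounds the probability of any wedge by a constant times its angle. $\square$

Taking $\vartheta=(\phi/\|\phi\|,0)$ shows that the excess classification error, which equals $Pf_\vartheta/2$, is of order $\theta\psi(\theta)$.

### A.2 Concentration near a hyperplane

Fix $\gamma>0$ such that $K,K',K''$ are $O(e^{-4\gamma|u|})$. In this subsection and the next, constants may also depend on a radius $B\ge1$.

Let $e$ be a unit vector, let $R\ge1$, and put $\xi=Re^\top x$. Consider functions $g(\tau,\zeta,\zeta';\xi,y)$ that are locally Lipschitz in $(\tau,\zeta,\zeta')\in[1,2]\times\mathbb R^2$. With $\Upsilon=1+|\xi|+|\zeta|+|\zeta'|$, say that $g$ has *scale* $M\ge1$ if

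$$
\begin{gathered}
|g|+\|\nabla g\|\le C\Upsilon^4e^{-\gamma(|\xi|-4|\zeta|-4|\zeta'|)_+},\\
|g|+|\partial_\tau g|\le CM\Upsilon,\qquad |\partial_\zeta g|+|\partial_{\zeta'}g|\le CM .
\end{gathered}\tag{6}
$$

**Lemma 2.** *Let $g$ have scale $M$, and let $V$ be a subspace of dimension at most $q$, where $q\ge1$. With probability at least $1-Ce^{-q}$,*
$$
|(P_n-P)g(\tau,v^\top x,v'^\top x;\xi,y)|\le C\Big(\sqrt{\frac q{nR}}+\frac{Mq}n\Big)
$$
*for all $\tau\in[1,2]$ and all $v,v'\in V$ of norm at most $B$.*

**Proof.** Let $U$ contain $e$ and have dimension at most 5. Put $H=e^{-\gamma(|\xi|-8B\|x_U\|)_+}$. Then $He^{-\|x_U\|/\kappa}\le e^{-2c(|\xi|+\|x_U\|)}$ for some $c>0$. Changing variables from $e^\top x$ to $\xi$ gives

$$
P\big[He^{c(|\xi|+\|x_U\|)}\big]\le C/R.\tag{7}
$$

Take two parameter values $(\tau,v,v')$ at distance $\Delta$, and let $U$ contain $e$ and the four vectors involved. Put $\Upsilon_*=1+|\xi|+\|x_U\|$. By (6), the increment of $g$ is at most $C\Delta\min(M\Upsilon_*,\Upsilon_*^5H)$. By (7), its $l$th absolute moment is at most $l!\,(C\Delta)^lM^{l-2}/R$ for every integer $l\ge2$.

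Bernstein's inequality therefore bounds the deviation of this increment by $C\Delta\{\sqrt{q'/(nR)}+Mq'/n\}$, with probability at least $1-2e^{-q'}$. The same bound holds for $g$ itself with $\Delta=1$.

The parameter set has $2^{-i}$-nets of size $e^{C(i+1)q}$. Apply the bound with $q'=C(i+1)q$ to all links between consecutive nets, and sum over $i\ge0$. $\square$

We will use the envelope

$$
G(\xi,\zeta)=\int_0^{1+4|\zeta|}e^{-\gamma(|\xi|-l)_+}\,dl\ \ge\ \max\{e^{-\gamma|\xi|},\,1+4|\zeta|-|\xi|\}.\tag{8}
$$

It is convex in $\zeta$ and has scale 1. By (7), $PG(\xi,v^\top x)\le C/R$ when $\|v\|\le B$.

### A.3 Uniform estimates in a tube

**Lemma 3.** *Given $B\ge1$ and $0<\delta\le1/2$, there is $c_1>0$ with the following property. Let $m\ge1$, and let $\rho$ be admissible for $D(m)$. With probability at least $1-Ce^{-z}$,*
$$
r|A_n-A|+|N_n-N|+|\mathcal E_n-\mathcal E|\le\delta\,\psi(1/r)/r
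$$
*at every point of the tube*

$$
\phi=rw+v,\qquad 1\le r\le c_1/\rho,\quad\|v\|\le B,\quad\|v\|_1\le B\sqrt m.\tag{9}
$$

**Proof.** We may take $m$ to be an integer and $c_1\le1$. Fix a power of two $R\in[1,c_1/\rho]$, and consider $r=\tau R$ with $\tau\in[1,2]$. Put
$$h=\psi(1/R),\qquad q=c_1\{D(m)+z\}/(R\rho).$$
By (1),

$$
q\ge D(m)+z,\qquad q/n\le c_1h^2/R,\qquad\varepsilon\log(2/h)\le c_1h/R.\tag{10}
$$

It suffices to bound the deviations by $C\delta h/R$ with probability $1-Ce^{-q}$, where $C$ does not depend on $\delta$. Indeed, $\delta$ can then be reduced, and the failure probabilities sum over $R$ to at most $Ce^{-z}$.

Let $\xi=Rt$, $\zeta=v^\top x$ and $u=\tau\xi+\zeta$. The three integrands are
$$
g=yK(u)\tau\xi,\qquad g=yK(u)u,\qquad g=y\{\mathrm{sign}(\xi)-1+\Gamma(u)\}.
$$
Each satisfies $|g|\le CG$. If $|\zeta|\ge|\xi|/2$, this holds because $G\ge1+|\xi|$. Otherwise $u$ has the sign of $\xi$ and $|u|\ge|\xi|/2$, so $|g|\le Ce^{-\gamma|\xi|}$.

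Set $M=C_0\log\{2/(\delta h)\}$ for a large constant $C_0$. Choose an integer $J$ with $2^J\asymp M^2/\sqrt{\delta h}$.

*Step 1: decomposition of $v$.* Order the entries by magnitude, $v^*_1\ge v_2^*\ge\cdots$. Let $v_{[0]}$ contain the largest $m$ entries. For $1\le j\le J$, let $v_{[j]}$ contain the entries with ranks in $(4^{j-1}m,4^jm]$, and let $v_\infty$ be the rest. For $j\ge1$ we have $\|v_{[j]}\|\le2^j\sqrt m\,v^*_{4^{j-1}m}$. Also $\sum_{j\ge1}4^{j-1}m\,v^*_{4^{j-1}m}\le\frac43\|v\|_1$. Hence

$$
\sum_{j=0}^J2^j\|v_{[j]}\|\le7B.\tag{11}
$$

The remainder satisfies $\|v_\infty\|_1\le B\sqrt m$ and $\|v_\infty\|_\infty\le B\sqrt m/(4^Jm)$. The vertices of this polytope are $4^Jm$-sparse. So $2^Jv_\infty$ is a convex combination of $4^Jm$-sparse vectors of norm at most $B$. The same argument with $J=0$ shows that $v$ is a convex combination of $m$-sparse vectors of norm at most $2B$.

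*Step 2: the tail and the adversary.* By convexity, the supremum of $P_n[G1\{|\xi|>M\}]$ is bounded by its supremum over these $m$-sparse vectors. Its mean is at most $Ce^{-cM}/R$, by (7). Lemma 2 and a union bound over supports give
$$
(P_n+P)[\,|g|\,1\{|\xi|>M\}]\le C\{e^{-cM}/R+\sqrt{q/(nR)}\}.
$$
This bound holds for any labels. On $|\xi|\le M$ we have $|g|\le CM$, so the adversary contributes at most $CM\varepsilon$ there. It remains to treat $\bar g=g1\{|\xi|\le M\}$ with the original labels.

*Step 3: derivatives.* The function $\bar g$ has scale $M$. Its first two derivatives in $\zeta$ are bounded by $CM1\{|\xi|\le M\}$. Let $[\zeta']_M$ be $\zeta'$ clipped to $[-M,M]$. Then $[\zeta']_M\,\partial_\zeta\bar g$ has scale $M^2$, and it differs from $\zeta'\partial_\zeta\bar g$ by at most a constant times
$$
Y(\xi,\zeta')=M1\{|\xi|\le M\}(|\zeta'|-M)_+ .
$$
On the support of $Y$ we have $|\zeta'|\ge M\ge|\xi|$. Thus $Y$ has scale $M$, and (7) gives $PY\le Ce^{-cM}/R$.

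Apply Lemma 2 with $C4^jq$ in place of $q$, and take a union bound over supports and over $j\le J$. For all $4^jm$-sparse $v',v''$ of norm at most $B$,

$$
\begin{aligned}
&\big|(P_n-P)[\partial_\zeta\bar g(v'^\top x)\,v''^\top x]\big|+(P_n+P)Y(\xi,v''^\top x)\\
&\qquad\le C\Big(2^j\sqrt{\frac q{nR}}+\frac{M^24^jq}n+\frac{e^{-cM}}R\Big).
\end{aligned}\tag{12}
$$

*Step 4: summation.* Lemma 2 controls $(P_n-P)\bar g$ at $v=0$. Add the blocks $v_{[0]},\dots,v_{[J]}$ in turn. Integrating the derivative shows that block $j$ costs at most $\|v_{[j]}\|$ times the right side of (12).

For $v_\infty$, expand to first order in $l=v_\infty^\top x$. By Step 1, the linear term costs at most $2^{-J}$ times the right side of (12) at $j=J$. The Taylor remainder is at most
$$
CM1\{|\xi|\le M\}\min(l^2,|l|)\le C4^{-J}M^31\{|\xi|\le M\}+C2^{-J}Y(\xi,2^Jl).
$$
Since $Y$ is convex in its second argument, (12) applies to the last term. Bernstein's inequality gives $(P_n+P)1\{|\xi|\le M\}\le CM/R$. Using (11), the total deviation is at most
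$$
C\Big(\sqrt{\frac q{nR}}+\frac{M^22^Jq}n+M\varepsilon+\frac{e^{-cM}}R+\frac{M^4}{4^JR}\Big).
$$
The last two terms are at most $C\delta h/R$ by the choices of $M$ and $J$. By (10), the first three are at most
$$
C\Big(\sqrt{c_1}+c_1M^4\sqrt{h/\delta}+\frac{c_1M}{\log(2/h)}\Big)\frac hR .
$$
For fixed $\delta$, both $M^4\sqrt h$ and $M/\log(2/h)$ are bounded over $0<h\le1$. A sufficiently small $c_1$ completes the proof. $\square$

### A.4 Level sets of the loss

**Lemma 4.** *If $\rho$ is admissible for $p$, then with probability at least $1-e^{-z}$,*
$$
|\mathcal E_n(\phi)-\mathcal E(\phi)|\le\tfrac12\mathcal E(\phi)+C\rho\psi(\rho)\qquad\text{for all }\phi\in\mathbb R^p .
$$

**Proof.** The adversary contributes at most $4\varepsilon\le C\rho\psi(\rho)$, so we use the original labels. Attach an independent copy of $Z$ to each observation.

Let $C_0$ be a large constant and $\delta$ a small one. For $j\ge0$, put
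$$\rho_j=2^jC_0\rho,\qquad h=\psi(\rho_j),\qquad q=2^j(p+z).$$
Then $q/n\le\rho_jh^2/C_0$. Choose $J\ge1$ with $2^{-J}\asymp\delta h$.

Consider the cap of unit vectors within angle $\rho_j$ of $(w,0)$. For $i\le J$, it has a net of mesh $2^{-i}\min(\rho_j,2)$ and size $e^{C(i+1)p}$. The net for $i=0$ is $\{(w,0)\}$, where $f_\vartheta=0$. Links between consecutive nets are bounded by 2 and have variance at most $C\rho_j2^{-i}$, by Lemma 1. Bernstein's inequality at level $C(i+1)q$ bounds their total deviation by $C(\sqrt{\rho_jq/n}+J^2q/n)$.

Put $R=2^J/\min(\rho_j,2)$. If $\vartheta$ is within $1/R$ of a point $e$ of the last net, (8) gives
$$|f_\vartheta-f_e|\le2G\big(Re^\top\tilde x,\,R(\vartheta-e)^\top\tilde x\big).$$
Lemma 2 and a union bound over $e$ show that this last link contributes at most $C(1/R+Jq/n)$. So, with probability at least $1-Ce^{-q}$, throughout the cap
$$
|(P_n-P)f_\vartheta|\le C\rho_jh\,\big(\delta+C_0^{-1/2}+J^2h/C_0\big).
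$$
Choose $\delta$ and then $C_0$ so that this is a sufficiently small multiple of $\rho_j\psi(\rho_j)$. By Lemma 1, it is then at most $Pf_\vartheta/2$ when the angle lies in $(\rho_j/2,\rho_j]$.

Let $\Xi=\sup_\vartheta\{|(P_n-P)f_\vartheta|-Pf_\vartheta/2\}$, which is nonnegative. Using the caps with index at least $j$, we get
$$
\Pr\{\Xi>C2^{j(1+\kappa)}\rho\psi(\rho)\}\le Ce^{-2^j(p+z)},\qquad j\ge0 .
$$
Hence the $L^{p+z}$ norm of $\Xi$ is at most $C\rho\psi(\rho)$. By Jensen's inequality, the same is true of its average over the attached variables. That average bounds $|\mathcal E_n-\mathcal E|-\mathcal E/2$ at every $\phi$. Markov's inequality finishes the proof. $\square$

## B Proofs

The next lemma is the central step. For use in Theorem 3, it allows other starting values in the unpenalized case.

**Lemma 5.** *Consider either of the following settings.*

(a) *$\mu_k=0$, $\rho$ is admissible for $p$, and $\phi^0=r_0w+v$ with $r_0\ge1$, $\|v\|\le B'$ and $w^\top W\phi^0\ge0$. This value of $r_0$ is used in (4).*

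(b) *The setting of Theorem 2, with $r_0=B'=1$.*

*There is an event of probability at least $1-Ce^{-z}$, not depending on $\phi^0,\omega,W$, on which the following holds. For every $k$ with $r_k\le c/\rho$,*
$$
\phi^k=\varrho_kw+v^k,\qquad\|v^k\|\le B,\qquad\varrho_k\asymp r_k .
$$
*The constants, including $B$, may depend on $B'$.*

**Proof.** Let $\|v\|_W^2=v^\top Wv$, and define
$$
\alpha_k=\frac{w^\top W\phi^k}{\|w\|_W},\qquad b_k^2=\|\phi^k\|_W^2-\alpha_k^2,\qquad\varrho_k=1+\frac{\alpha_k}{\|w\|_W}.
$$
Thus $\alpha_k$ measures progress along $w$, and $b_k$ is the distance from that axis. Also set
$$
U_k=\|\phi^k\|_W^2+2L(\phi^k)/\omega,\qquad Z_k=U_k-\alpha_k^2,\qquad\Theta_k=(\phi^k)^\top\chi^k\ge0 .
$$

*Step 1: one iteration.* Write $\Delta=\phi^{k+1}-\phi^k$. In case (b) the weights do not increase, so MM descent gives $\mu_k\Lambda(\phi^k)\le L(0)=1$. In both cases, therefore,
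$$\tfrac\omega2\|\Delta\|_W^2\le1+|\Delta^\top\nabla L(\phi^k)|\le1+C\sqrt\omega\,\|\Delta\|_W,$$
where the last inequality uses (2). Choose $C_1$ so that $\|\Delta\|_W\le C_1$ and $0\le2L/\omega\le C_1$.

Multiplying (3) by $w^\top$ gives

$$
\alpha_{k+1}-\alpha_k=\frac{A_n(\phi^k)-\mu_kw^\top\chi^{k+1}}{\omega\|w\|_W}.\tag{13}
$$

Multiplying (3) by $(\phi^{k+1})^\top$ gives
$$
\|\phi^{k+1}\|_W^2-\|\phi^k\|_W^2=\tfrac2\omega\{N_n(\phi^k)-\Delta^\top\nabla L(\phi^k)-\mu_k\Theta_{k+1}\}-\|\Delta\|_W^2 .
$$
By majorization, $L(\phi^{k+1})-L(\phi^k)\le\Delta^\top\nabla L(\phi^k)+\frac\omega2\|\Delta\|_W^2$. Therefore

$$
U_{k+1}-U_k\le\tfrac2\omega\{N_n(\phi^k)-\mu_k\Theta_{k+1}\}.\tag{14}
$$

*Step 2: estimates in the tube.* We work on the event of Lemma 3, with $B$ specified in Step 3. In case (a), take $m=p$, so the $\ell_1$ constraint is automatic. In case (b), $m$ is a constant multiple of $\lambda^{-2}$, specified in Step 5. In both cases a constant multiple of $\rho$ is admissible for $D(m)$.

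In the tube (9), $1+\|\phi\|\asymp r$ and $\beta\asymp1/r$, with constants depending on $B$. For $\delta$ small enough in terms of $B$, the bounds of Lemma 1(a) thus hold for $A_n$ and $N_n$, up to a factor of two. Consequently

$$
N_n(\phi)\le CA_n(\phi)/\beta,\qquad\text{with }C\text{ independent of }B\text{ and }m.\tag{15}
$$

With constants that depend on $B$ but not on $m$, Lemma 1 and (5) also give

$$
A_n(\phi)\ge c\,\psi(1/r)/r^2,\qquad \max\{N_n(\phi),|\mathcal E_n(\phi)|\}\le C\psi(1/r)/r.\tag{16}
$$

Call iteration $k$ *regular* if $\phi^k$ lies in the tube with $r=\varrho_k$ and

$$
\mu_k|w^\top\chi^{k+1}|\le A_n(\phi^k)/2.\tag{17}
$$

We prove by induction that every iteration with $r_k\le c/\rho$ is regular. Suppose that all iterations $l<k$ are regular.

*Step 3: distance from the axis and speed.* By (13), $0\le\alpha_0\le\dots\le\alpha_k$. By (2), $1/\beta\le C\{1+\alpha_l/(1+b_l)\}$ at $\phi^l$. Combining this with (13)–(15) and (17) gives

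$$
Z_{l+1}-Z_l\le(\alpha_{l+1}-\alpha_l)\Big(C_2+\frac{C_2\alpha_l}{1+b_l}-2\alpha_l\Big),
$$

where $C_2$ does not depend on $B$.

When $b_l\ge C_2$, the right side is at most $(\alpha_{l+1}-\alpha_l)(C_2-\alpha_l)_+$. These terms sum to at most $C_2(C_1+C_2)$. When $b_l<C_2$, we have $b_{l+1}\le C_1+C_2$. Summing over the iterations after the last such $l$, or over all iterations if there is none, yields
$$
b_k^2\le B_0^2:=\max\{\sqrt\kappa B',C_1+C_2\}^2+C_1+C_2(C_1+C_2).
$$
Fix $B=\sqrt\kappa\,(B_0+C_1+\sqrt\kappa)$. Every point of the segment $[\phi^k,\phi^{k+1}]$ then has the form

$$
\varrho_kw+v,\qquad\|v\|\le B.\tag{18}
$$

Next, (13) and (16) give $\varrho_{l+1}-\varrho_l\ge c/\{\omega T'(\varrho_l)\}$. Since $T$ is convex, $T(\varrho_k)\ge T(\varrho_0)+ck/\omega$.

For the reverse bound, put $\bar\varrho_l=\sqrt{1+U_l}\asymp\varrho_l$. By (14) and (16), $\bar\varrho_{l+1}-\bar\varrho_l\le C/\{\omega T'(\bar\varrho_l)\}\le C'$. Since $T'(r+C')\le CT'(r)$ for $r\ge1$, we get $T(\bar\varrho_k)\le T(\bar\varrho_0)+Ck/\omega$.

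Finally, $\varrho_0\asymp r_0$, and $C^3T(r)\le T(Cr)\le C^{3+\kappa}T(r)$ for $C\ge1$. Hence

$$
r_k/C_3\le\varrho_k\le C_3r_k.\tag{19}
$$

If $r_k\le c/\rho$ with $c$ small, $\varrho_k$ is in the range allowed by (9). This closes the induction in case (a).

*Step 4: the force of the penalty.* Write $\phi^{k+1}=\varrho_kw+v$ as in (18). Only the indices in $I=\{j\in S:|\phi_j^{k+1}|<a\lambda\}$ contribute to $w^\top\chi^{k+1}$. For these, $\varrho_k|w_j|\le a\lambda+|v_j|$.

On the forward path, $\mu_k\asymp\psi(1/\varrho_k)/\varrho_k$ by (19), and
$$
|w^\top\chi^{k+1}|\le\lambda(a\lambda s+B\sqrt s)/\varrho_k\le Cc_0/\varrho_k .
$$

For the fixed penalty with $ac_0\le1/2$, we have $\varrho_k|w_j|\le2|v_j|$ on $I$. If $I$ is nonempty, then $w_{\min}\le2B/\varrho_k$, and
$$
|w^\top\chi^{k+1}|\le c_0\psi(w_{\min})\sum_{j\in I}w_j^2\le Cc_0\,\psi(1/\varrho_k)/\varrho_k^2 .
$$

In both schemes, (16) gives (17) for small $c_0$, provided that $\phi^k$ lies in the tube. Only the $\ell_1$ constraint remains to be checked.

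*Step 5: approximate sparsity.* Both schemes have $s\lambda^2\le1$, and $p_\lambda(t)\ge\frac\lambda2\min(t,\lambda)$. Split the coordinates into $S\cup\{j:|\phi_j|>\lambda\}$ and its complement. For $\phi=rw+v$, this gives
$$
\|v\|_1\le\{1+2\Lambda(\phi)\}(1+\|v\|)/\lambda .
$$
Take $m=(2+4C_5)^2/\lambda^2$, with $C_5\ge1$ chosen below. A point of the form (18) then lies in the tube whenever $\Lambda(\phi)\le C_5$. For the fixed penalty, $\Lambda(\phi^k)\le1$ by Step 1, and the induction is complete.

For the forward path, define
$$
V_k=\mathcal E_n(\phi^k)/\mu_k+\Lambda(\phi^k)+Z_k .
$$
We add the bounds $V_k\le\bar V$ and $\Lambda(\phi^k)\le C_4$ to the induction hypothesis, for constants $\bar V$ and $C_4<C_5$. They hold at $k=0$, by (16). Given these bounds at $k$, iteration $k$ is regular. We now establish them at $k+1$.

The function $\Lambda+\|\cdot\|^2/2$ is convex. So, on the segment $[\phi^k,\phi^{k+1}]$,
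$$L+\mu_k\Lambda\le Q_k\le Q_k(\phi^k)+C\mu_k.$$
At a point of the segment where $\Lambda\le C_5$, (16) applies and gives $\Lambda\le C_4+C_6$. Here $C_6$ depends on neither $C_4$ nor $C_5$. Set $C_5=C_4+C_6+1$. By continuity, $\Lambda$ cannot reach $C_5$ on the segment. Thus $\phi^{k+1}$ lies in the tube, and $|\mathcal E_n(\phi^{k+1})|\le C\mu_k$.

By (4), $r_{k+1}-r_k\le\mu_k/(\omega r_k)$, and so
$$0\le\mu_k/\mu_{k+1}-1\le(r_{k+1}/r_k)^{1+\kappa}-1\le C\mu_k/\omega.$$
Combining this with MM descent, (14), (16) and $\alpha_{k+1}\ge\alpha_k\ge0$ gives
$$
V_{k+1}-V_k\le\frac{2\mu_k}\omega\,(C_7-\Theta_{k+1}).
$$
If $\Theta_{k+1}\ge C_7$, then $V_{k+1}\le V_k$. Otherwise, use $p_\lambda\le a\lambda^2$ on $S$ and $p_\lambda(t)\le tp'_\lambda(t)+t^2/2$ off $S$. These give
$$\Lambda(\phi^{k+1})\le a+C_7+B^2/2.$$
The other two terms of $V_{k+1}$ are bounded in absolute value by constants. So in either case $V_{k+1}\le\bar V$ for a large enough $\bar V$, and then $\Lambda(\phi^{k+1})\le\bar V+C=:C_4$.

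The choice of constants is not circular, because those in (15) and (16) do not depend on $m$. They are fixed in the order $C_1,C_2,B,\delta,C_3,c_0,\bar V,C_4,C_5$, and finally the constant $c$ in $r_k\le c/\rho$. $\square$

**Proof of Theorem 1.** We prove that, for every starting value in Lemma 5(a),

$$
d(\phi^k)\le C\max\{1/r_k,\rho\}\qquad\text{for all }k\ge0.\tag{20}
$$

The start $\phi^0=0$ corresponds to $r_0=B'=1$. Work on the events of Lemmas 4 and 5. For $r_k\le c/\rho$, (20) follows from Lemma 5 and (5).

Let $k_*$ be the last such index, or $0$ if there is none. Since $r_{k+1}\le Cr_k$, we have $d(\phi^{k_*})\le C\rho$. By Lemma 1, $\mathcal E(\phi^{k_*})\le C\rho\psi(\rho)$.

For $k\ge k_*$, MM descent gives $\mathcal E_n(\phi^k)\le\mathcal E_n(\phi^{k_*})$. Lemma 4 then yields
$$
\mathcal E(\phi^k)\le3\mathcal E(\phi^{k_*})+C\rho\psi(\rho)\le C\rho\psi(\rho).
$$
Since $\mathcal E\asymp d\psi(d)$ and $\psi$ is nondecreasing, $d(\phi^k)\le C\rho$. This proves (20), and $\theta\le2d$ gives the first assertion.

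For the iteration counts, note that $T(1/\rho)\le1/\{\rho^3\psi(\rho)\}\le n^3$ by (1). $\square$

**Proof of Corollary 1.** Replacing $x$ by its whitened version leaves the sequence of classifiers unchanged. So assume that $x$ is isotropic, in which case Assumption 2 holds.

Adamczak et al. (2010) show that, for an isotropic log-concave sample of size $n\ge Cp'$ in dimension $p'$, the sample second moment matrix is within $1/2$ of the identity in operator norm, with probability at least $1-e^{-c\sqrt{p'}}$.

If $n\ge Cp$, append independent Gaussian coordinates up to dimension $p'=\lfloor n/C\rfloor$ and apply this result. It gives (2) with probability at least $1-Ce^{-c\sqrt n}$, and Theorem 1 and Lemma 1 apply. If $n<Cp$, then $\rho\ge1/C$, and the asserted bound holds for every classifier. $\square$

**Proof of Theorem 2.** Apply Lemma 5(b) and (5). The statement about the last iterate follows from $r_{k+1}\le Cr_k$ and $T(1/\rho)\le n^3$. $\square$

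**Proof of Theorem 3.** We first bound the gradient. The hypotheses imply $\rho\le1$, so $n\ge D(s)+z$. Lemma 2 with $R=1$ and a union bound give $P_nG(t,v^\top x)\le C$ for all $s$-sparse unit vectors $v$. By (8),
$$4P_n|v^\top x|\le C+P_n|t|.$$
Taking $v=w$ bounds $P_n|t|$, and hence bounds $P_n|v^\top x|$ for all such $v$. It follows that $\|\nabla_IL(\phi)\|\le C_0$ for every $\phi$ and every index set $I$ with $|I|\le s$.

Since $\omega\ge1$, the surrogate is separable and strictly convex. Put $\zeta_j=\phi_j^k-\partial_jL(\phi^k)/\omega$. Then (3) gives
$$
\phi_j^{k+1}=\zeta_j\ \text{ if }|\zeta_j|\ge a\lambda',\qquad
|\phi_j^{k+1}|\le\Big(|\zeta_j|-\frac{\lambda'}{2\omega}\Big)_+\ \text{ if }|\zeta_j|\le\frac{\lambda'}2 .
$$

By Lemma 5, $\phi^{k_1}=\varrho w+v$ with $\|v\|\le B$ and $\varrho\asymp r_{k_1}$. Take $C_*\ge2(B+C_0)$. A coordinate outside $S$ starts with magnitude at most $B$, and it satisfies $|\phi_j^{k+1}|\le(|\phi_j^k|-B/\omega)_+$. It is therefore zero for all $k\ge k_2$.

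For large $C_*$, we have $\varrho w_{\min}\ge a\lambda'+B+2C_0$. So, up to iteration $k_2$, the coordinates in $S$ take unpenalized steps, of total length at most $2C_0$.

Consider the unpenalized algorithm on the predictors $x_S$, started at $\phi^{k_2}$. Assumption 2 holds for $x_S$. So does Assumption 3, because $w^\top x$ is a function of $x_S$. Apply (20) with $\rho_s$ in place of $\rho$, $r_0=\varrho$ and $B'=B+2C_0$. This is legitimate although the start depends on the data, since the events in Lemmas 4 and 5 do not depend on the start.

Because $\rho_s\le\rho\le C/\varrho$, every iterate of this algorithm has $d\le C/\varrho$. By (5), for large $C_*$ all its coordinates have magnitude at least $\varrho w_{\min}/C-1\ge a\lambda'$. By induction, the penalized iterates coincide with these unpenalized iterates for all $k\ge k_2$. This proves (a), and (20) gives (b). $\square$

**Proof of Theorem 4.** By the Varshamov–Gilbert bound and its sparse version, there is a set $\mathcal V$ of $(s-1)$-sparse unit vectors orthogonal to $e_1$, with pairwise distances at least $c$, such that $|\mathcal V|\ge2$ and $\log|\mathcal V|\ge cD(s)$.

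For a small constant $c'$, put $\tau=c'\rho$ and
$$w_v=(e_1+\tau v)/\sqrt{1+\tau^2},\qquad t_v=w_v^\top x.$$
The vectors $w_v$ are separated by angles of at least $c\tau$. Write $t_0=e_1^\top x$. Define $m_0(x)=2^\nu\psi(|t_0|)\,\mathrm{sign}(t_0)$ and
$$
m_v(x)=\begin{cases}m_0(x),&|t_0|>4\tau|v^\top x|,\\ \psi(|t_v|)\,\mathrm{sign}(t_v),&\text{otherwise.}\end{cases}
$$
In the first case, $1/2\le t_v/t_0\le2$. Hence $E(y\mid x)=m_v(x)$ satisfies Assumption 3 with $w=w_v$ and $\kappa=4^\nu$. Moreover, $|m_v|\le1/2$ and
$$
P(m_v-m_0)^2\le CP\big[\psi(5\tau|v^\top x|)^2\,1\{|t_0|\le4\tau|v^\top x|\}\big]\le C\tau\psi(\tau)^2 .
$$
The Kullback–Leibler divergence between the sample distributions for any two vectors $v,v'$ is therefore at most
$$CnP(m_v-m_{v'})^2\le Cn\tau\psi(\tau)^2\le Cc'D(s).$$
For small $c'$, this is at most $\frac1{20}\log|\mathcal V|$. Fano's method, or the two-point bound when $|\mathcal V|=2$, shows that every test among these distributions has maximal error probability bounded away from zero (Tsybakov 2009, Theorems 2.2 and 2.5). The separation of the vectors $w_v$ gives the result. $\square$
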